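# Zero-sum Random Games on Directed Graphs of Sub-exponential Confluence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players alternately move a token on an acyclic directed graph of bounded degree whose vertices carry bounded i.i.d. payoffs. Attia, Lichev, Mitsche, Saona and Ziliotto proved that the $n$-stage value converges on regular trees, and on weakly transitive graphs satisfying a quantitative condition called $\delta$-transience. We prove almost sure convergence to a constant, with exponentially small deviation probabilities, on every weakly transitive graph whose balls of radius $n$ contain only $e^{o(n)}$ ancestors of any given vertex. This class contains both earlier cases, all weakly transitive graphs of sub-exponential growth, and graphs of exponential growth that are not trees. For weakly transitive graphs of sub-exponential growth, we also give explicit rates that require no transience assumption.

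## 1 Introduction

In the *percolation games* of Garnier and Ziliotto [10], two players move a token on $\mathbb Z^d$ through a field of random payoffs that both observe in advance. One player maximizes the average payoff over $n$ stages, and the other minimizes it. If the payoffs are bounded and i.i.d. and every move advances in a fixed direction, then the value $V_n$ converges almost surely (a.s.) to a constant.

Attia, Lichev, Mitsche, Saona and Ziliotto [3] replaced the lattice by an acyclic directed graph with a homogeneity property called *weak transitivity*. Their main theorem concerns *$\delta$-transient* games. In such games, the states reachable in $n$ stages number at most $\exp(O(n^{1-2\delta}))$, and they split into $O(n^{2-2\delta})$ sets that the token visits at most once each. A separate argument treats the $d$-ary tree. The authors ask for a result that unifies the two cases and does not depend on the growth of the graph.

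For regular trees with payoffs on the edges, a law of large numbers goes back to Devroye and Kamoun [5]. Angel, Ray and Spinka [2] recently obtained much finer results there for uniform $\pm1$ payoffs. On lattices, Sepúlveda and Ziliotto [15] study a game without orientation, and González García and Vigeral [12] study the one-player case.

In this paper, we replace growth by *confluence*, which counts the states of a ball that lead to one common state. We show that $(V_n)$ converges on every weakly transitive graph of sub-exponential confluence. This removes the partition hypothesis from the main theorem of [3], allows every sub-exponential growth rate, and covers trees and other graphs of exponential growth in the same proof. When the growth itself is sub-exponential, we also prove explicit bounds, which contain the bound of [3] for $\delta$-transient games.

## 2 Preliminaries

We use the model of [3]. Let $\Gamma$ be a directed graph on a countable set $Z$ of *states*. We assume that $\Gamma$ has no directed cycle and that all out-degrees lie between $1$ and some $\Delta\ge2$. The *payoffs* $(G_z)_{z\in Z}$ are i.i.d., take values in $[0,1]$, and are known to both players.

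A token starts at $z$. Player 1 moves it along an edge at odd stages, and Player 2 does so at even stages. The first $n$ stages produce an *$n$-path* $\pi=(z_0,\dots,z_n)$ from $z_0=z$ to $\mathrm{end}(\pi)=z_n$, and Player 2 pays $G(\pi)=\sum_{i=1}^nG_{z_i}$ to Player 1. We denote the value of this finite game by $U_n(z)$, with $U_0=0$. The *$n$-value* is $V_n(z)=U_n(z)/n$.

Write $y\preceq x$ if a directed path, possibly of length zero, leads from $y$ to $x$. Then $y$ is an *ancestor* of $x$, and $x$ is a *descendant* of $y$. Write $y\prec x$ if moreover $y\ne x$. Let $Z^{(n)}(z)$ be the set of states reachable from $z$ in at most $n$ steps, and let
$$b(n)=\max_z|Z^{(n)}(z)|$$
be the *growth function*. With $\chi=\log(\Delta+1)\ge1$, we have $n+1\le b(n)\le e^{\chi n}$. Two states are *equivalent* if their sets of descendants induce isomorphic directed graphs.

**Definition 1** ([3]). The graph $\Gamma$ is *weakly transitive* if there are a state $z^*$ and an integer $M$ with the following property. From any initial state, either player can force the token onto a state equivalent to $z^*$ after an even number of stages not exceeding $M$.

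### 2.1 Transient games

An *adapted family* assigns to each $z$ a partition $(Z_i(z))_{i\ge0}$ of $Z$, with $Z_0(z)=\{z\}$, such that every directed path from $z$ meets each part at most once. Its *transient speed* $h(n)\ge n$ is the least $k$ such that $Z^{(n)}(z)\subseteq\bigcup_{i\le k}Z_i(z)$ for all $z$. For $\delta>0$, the game is *$\delta$-transient* if, for some adapted family and some positive sequence $(\varepsilon_n)$,
$$\varepsilon_n+b(2n)\exp\left(-\frac{\varepsilon_n^2n^2}{2h(n)}\right)=O(n^{-\delta}).$$
The second term is then eventually at most $1$, so that
$$\frac{\sqrt{h(n)\log b(n)}}{n}=O(n^{-\delta}).\tag{1}$$

### 2.2 Games of sub-exponential confluence

**Definition 2.** The *confluence function* of $\Gamma$ is
$$J(n)=\max_{z,x\in Z}\big|\{y\in Z^{(n)}(z):y\preceq x\}\big|.$$
The graph has *sub-exponential confluence* if $\log J(n)=o(n)$.

Since $J\le b$, this holds for every graph of sub-exponential growth, and hence for every $\delta$-transient game by (1). It also holds for every tree directed away from its root, where $J(n)=n+1$. Here are three further examples.

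**Example 1** (The Heisenberg graph). Let $Z=\mathbb Z^3$, with edges from $(x,y,u)$ to $(x+1,y,u)$, $(x,y+1,u+x)$ and $(x,y,u+1)$.

**Example 2** (Partially commuting moves). Take $d$ letters and declare that certain pairs commute. The states are the finite words, up to exchanges of adjacent commuting letters, and a move appends a letter. The two extreme cases are the oriented lattice $\mathbb N^d$ and the $d$-ary tree.

**Example 3** (A tree with vetoes). For each finite word $u$ over $\{1,2\}$ and each $t\in\mathbb N$, take a *main state* $(u,t)$, two *offers* $(u,t)_1,(u,t)_2$, and a *refusal* $(u,t)_0$. The main state leads to $(u,t+1)$ and to both offers. The offer $(u,t)_i$ leads to $(ui,t+1)$ and to the refusal. The refusal leads to $(u,t+1)$. Thus the token goes down the binary tree only if both players agree.

**Proposition 1.** *The graphs of Examples 1–3 are weakly transitive, and their confluence functions are polynomially bounded. Moreover:*

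1. *Example 1 satisfies $b(n)=O(n^4)$, but is not $\delta$-transient for any $\delta>0$.*
2. *Example 2 has exponential growth whenever two letters do not commute.*
3. *Example 3 has exponential growth. With Bernoulli$(1/2)$ payoffs and a main initial state, the events $\{V_n=0\}$ and $\{V_n=1\}$ each have probability at least $2^{-4(n+1)}$.*

### 2.3 Main results

Our first theorem establishes the limit value.

**Theorem 1.** *Let $\Gamma$ be weakly transitive and of sub-exponential confluence, with i.i.d. payoffs in $[0,1]$. Then there is a constant $v_\infty\in[0,1]$ with the following property. For every $t>0$, there are $c=c(t,\Delta)>0$ and $n_0$ such that, for all $n\ge n_0$ and $z\in Z$,*
$$\mathbb P(|V_n(z)-v_\infty|\ge t)\le e^{-cn}.$$
*In particular, a.s. $V_n(z)\to v_\infty$ for every $z$.*

By Example 3, the exponential order cannot be improved in this class, even under exponential growth. The double-exponential bound that [3] proves for regular trees therefore does not extend to it.

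Our second theorem gives rates under a growth assumption. We represent the payoffs as $G_z=Q(\xi_z)$, where the $\xi_z$ are independent and uniform on $[0,1]$, and $Q\colon[0,1]\to[0,1]$ is non-decreasing.

**Theorem 2.** *Let $\Gamma$ be weakly transitive with $\log b(n)=o(n)$, and let the payoffs be i.i.d. in $[0,1]$. There is $K_0>0$ such that the following hold for all $n\ge1$, $t\ge0$ and $z\in Z$.*

*(i) For every integer $r\in[1,n]$,*
$$\mathbb P\left(|V_n(z)-v_\infty|\ge t+K_0\left(\frac{\log b(r)}r+\frac{b(r)\log b(n)}n\right)\right)\le2\exp\left(-\frac{tn}{2b(r)}\right).$$

*(ii) For every adapted family with finite transient speed $h$,*
$$\mathbb P\left(|V_n(z)-v_\infty|\ge t+K_0\frac{\sqrt{h(n)\log b(n)}}n\right)\le2\exp\left(-\frac{t^2n^2}{2h(n)}\right).$$

*(iii) If $Q$ is Lipschitz, as for uniform payoffs, then*
$$\mathbb P\left(|V_n(z)-v_\infty|\ge t+K_0\sqrt{\frac{\log b(n)}n}\right)\le2\exp\left(-\frac{t^2n}{K_0}\right).$$

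By (1), part (ii) contains Theorem 1 of [3]. Parts (i) and (iii) involve no partition. For instance, if $b(n)=O(n^d)$, then (i) with $r=\lceil n^{1/(d+1)}\rceil$ gives
$$\mathbb E|V_n(z)-v_\infty|=O(n^{-1/(d+1)}\log n).$$
For Lipschitz $Q$, part (iii) improves this to $O(\sqrt{\log n/n})$.

**Outline of the proofs.** Both proofs in [3] take a union bound over all reachable states to show that none has an atypical value. That bound is too costly in our setting, and we let atypical states occur.

The first ingredient is a correction of the payoffs that makes the value of a block of stages typical. Its cost along a path is independent of everything beyond the end of that path. Exponential moments can then be multiplied from block to block, which gives Theorem 2.

For Theorem 1, small confluence implies that a ball contains few atypical states. A strategy that forces the token into such states therefore has few possible endpoints. We show that one of the two players can answer every strategy of this kind by ending in a small deterministic set, with a favorable payoff. An induction on the horizon then shows that this player can carry a guarantee from one large horizon to all much longer ones. This rules out oscillation.

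**Perspectives.** Theorem 1 does not cover weakly transitive graphs of exponential confluence. Its proof also gives no rate for $|\mathbb EV_n-v_\infty|$ when the growth is exponential. It would be interesting to obtain one under polynomial confluence.

**Plan of the paper.** Section 3 lists the known inequalities that we need, and Section 4 constructs the corrected payoffs. Theorem 1, Theorem 2 and Proposition 1 are proved in Sections 5, 6 and 7, respectively.

## 3 Classical results

**Lemma 1** (Harris [13]). *For independent real random variables, an increasing event $\mathcal A$ and a decreasing event $\mathcal B$ satisfy $\mathbb P(\mathcal A\cap\mathcal B)\le\mathbb P(\mathcal A)\mathbb P(\mathcal B)$.*

**Lemma 2** (Finner [8]). *Let $f_1,\dots,f_m$ be non-negative functions of finitely many independent variables, where each variable is used by at most $J$ of the functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^J)^{1/J}$.*

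**Lemma 3** (Gaussian hypercontractivity, Nelson [14]). *Let $(g_i,g_i')_{i\le m}$ be independent Gaussian pairs with standard marginals and correlation $\rho\in[0,1)$. For all Borel sets $A,A'\subseteq\mathbb R^m$,*
$$\mathbb P(g\in A,\ g'\in A')\le\big(\mathbb P(g\in A)\,\mathbb P(g'\in A')\big)^{1/(1+\rho)}.$$

The last result follows from McDiarmid's inequality and is used only for Theorem 2(ii).

**Lemma 4** ([3, Lemma 3]). *If an adapted family has transient speed $h$, then, for all $t\ge0$,*
$$\mathbb P(|V_n(z)-\mathbb EV_n(z)|\ge t)\le2\exp\left(-\frac{t^2n^2}{2h(n)}\right).$$

## 4 Corrected payoffs

In this section, $\Gamma$ is any weakly transitive graph. Set $a_n=\mathbb EU_n(z^*)$.

The variable $U_n(z)$ is a non-decreasing function of the payoffs at states $x\succ z$, and $0\le U_{n+1}(z)-U_n(z)\le1$. For even $\ell\le N$, backward induction gives
$$U_N(z)=\max_\sigma\min_\pi\big[G(\pi)+U_{N-\ell}(\mathrm{end}(\pi))\big].\tag{2}$$
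Here $\sigma$ ranges over the strategies of Player 1 for $\ell$ stages, and $\pi$ over the $\ell$-paths from $z$ consistent with $\sigma$.

Let $E(z)$ be the set of states of $Z^{(M)}(z)$ equivalent to $z^*$. Either player may first force the token into $E(z)$ and then play optimally. Hence, as in [3],
$$\min_{z'\in E(z)}U_n(z')-M\le U_n(z)\le\max_{z'\in E(z)}U_n(z')+M.\tag{3}$$

Replacing $G$ by $1-G$ and exchanging the names of the players produces the *mirror game*. It has value $n-U_n$, and its minimizer moves first. None of our arguments depends on who moves first, so they all apply to the mirror game as well.

For $D\in\mathbb R^Z$, let $\|D\|_{z,n}$ be the maximum of $\sum_{i=1}^n|D_{z_i}|$ over the $n$-paths from $z$. A standard path count shows that sparse fields have small norm. Set $\beta(p)=\log(2\Delta)/\log(1/p)$, which tends to $0$ with $p$.

**Lemma 5.** *Let $(D_y)$ be independent variables in $[0,1]$, with means at most $p>0$.*

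*(a) If $p\le1/3$, then $\mathbb Ee^{\|D\|_{z,n}}\le e^{\beta(p)n}$.*

*(b) If $1\le r\le n$ and $p\le1/b(r)$, then $\mathbb Ee^{\|D\|_{z,n}}\le b(r)^{8n/r}$.*

*Proof.* By convexity, $\mathbb Ee^{\theta D_y}\le1+p(e^\theta-1)$ for $\theta\ge0$. For (a), take $\theta=\log(1/p)\ge1$. Summing over paths gives $\mathbb Ee^{\theta\|D\|_{z,n}}\le(2\Delta)^n$, and Jensen's inequality concludes.

For (b), let $m=\lceil n/r\rceil\le2n/r$. The positions of a path at stages $0,r,\dots,(m-1)r$ can be chosen in at most $b(r)^m$ ways. Given these positions, the path lies in a fixed set of at most $mb(r)$ states. Since $\mathbb Ee^{D_y}\le e^{2p}$ and $b(r)\ge2$, the expectation is at most $b(r)^me^{2m}\le b(r)^{4m}$. ∎

The next lemma steers a random point into a given set, one coordinate at a time. It adapts Talagrand's induction method [16], with a rule similar to the online tampering of Etesami, Mahloujifar and Mahmoody [7].

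**Lemma 6.** *Let $\zeta_1,\dots,\zeta_m$ be independent, where $\zeta_i\in[0,1]^{d_i}$ equals $0$ with probability $p\in(0,1)$ and is uniform otherwise. Let $A\subseteq\prod_i[0,1]^{d_i}$ be a decreasing Borel set of Lebesgue measure $\mu_0>0$. There is a random set $I\subseteq\{1,\dots,m\}$ such that:*

- *the event $\{i\in I\}$ is determined by $\zeta_1,\dots,\zeta_i$;*
- *the vector $\hat\zeta$ obtained by replacing $\zeta_i$ with $0$ for all $i\in I$ belongs to $A$;*
- *$\mathbb Ee^{p|I|}\le1/\mu_0$.*

*Proof.* Let $\mu_i$ be the Lebesgue measure of the section of $A$ at $(\hat\zeta_1,\dots,\hat\zeta_i)$, so that $\mu_m=\mathbf 1_A(\hat\zeta)$. Suppose that $i-1$ coordinates have been treated and that $\mu_{i-1}>0$. Let $f(x)$ be the value that $\mu_i$ would take if $\hat\zeta_i=x$. This function is non-increasing and has integral $\mu_{i-1}$. Thus $f(0)>0$, and $u=f/f(0)$ takes values in $[0,1]$. Write $\bar u=\int u$.

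Put $i$ in $I$ exactly when $u(\zeta_i)<1-p$. Then $\mu_i>0$, and
$$(1-p)^{-\mathbf 1_{i\in I}}\,\frac{\mu_{i-1}}{\mu_i}=\frac{\bar u}{\max(u(\zeta_i),1-p)}.\tag{4}$$
For $s\in[0,1]$, we have
$$p+\frac{1-p}{\max(s,1-p)}\le2-s.$$
This is clear for $s\le1-p$. On $[1-p,1]$, the left side is convex and equality holds at both ends.

Consequently, the conditional expectation of (4) given the past is at most $\bar u(2-\bar u)\le1$. Multiplying over $i$ gives $\mathbb E[(1-p)^{-|I|}/\mu_m]\le1/\mu_0$. Finally, $\mu_m>0$ forces $\mu_m=1$, and $e^p\le(1-p)^{-1}$. ∎

Call $F\colon[0,1]^Z\to\mathbb R$ *$(z,n)$-regular* if it is non-decreasing and $1$-Lipschitz for $\|\cdot\|_{z,n}$. Any expression built by maxima and minima from the payoffs of paths from $z$ of length at most $n$ is regular. In particular, so is $U_j(z)$ for $j\le n$.

Given $p\in(0,1/2]$, define
$$\lambda=\frac p2,\qquad\zeta_y=\max\left(0,\frac{\xi_y-p}{1-p}\right),\qquad D_y=Q(\xi_y)-Q(\zeta_y).\tag{5}$$
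The variable $\zeta_y$ equals $0$ with probability $p$ and is uniform otherwise, and $0\le\xi_y-\zeta_y\le p$. It follows that $D_y\in[0,1]$ and $\mathbb ED_y\le p$.

**Lemma 7.** *Let $F$ be $(z,n)$-regular and depend only on the coordinates in $B\subseteq Z^{(n)}(z)\setminus\{z\}$. Suppose that $\mathbb P(F(G)\le m)\ge1/2$ and that $\mathbb Ee^{p\|D\|_{z,n}}\le e^{p\Xi}$. Then there are payoffs $\hat G\le G$ with $F(\hat G)\le m$, and variables $X(y)\ge0$ for $y\in Z^{(n)}(z)$, such that:*

*(a) $G(\pi)\le\hat G(\pi)+X(\mathrm{end}(\pi))$ for every $n$-path $\pi$ from $z$;*

*(b) $X(y)$ depends only on the $\xi_x$ with $x\in B$ and $x\not\succ y$;*

*(c) $\mathbb Ee^{\lambda\max_yX(y)}\le2e^{\lambda\Xi}$.*

When $p\le1/3$, Lemma 5(a) and Jensen's inequality allow the choice $\Xi=\beta(p)n$.

*Proof.* Enumerate $B$ so that ancestors come before their descendants. Apply Lemma 6 to $(\zeta_x)_{x\in B}$ and the decreasing set $\{s\in[0,1]^B:F(Q(s))\le m\}$. Put $\hat G_x=Q(\hat\zeta_x)$ on $B$, and $\hat G_x=G_x$ elsewhere. Let $X(y)$ be the maximum of $G(\pi)-\hat G(\pi)$ over the $n$-paths from $z$ to $y$, or $0$ if there is none. Then (a) holds.

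If $x\in B$ lies on such a path, every $x'\in B$ with $x'\succ y$ comes after $x$ in the enumeration. This proves (b). Finally, $\max_yX(y)\le\|D\|_{z,n}+|I|$, so (c) follows from the Cauchy–Schwarz inequality. ∎

A first consequence is concentration without any adapted family.

**Lemma 8.** *For every $\eta>0$, there is $c=c(\eta,\Delta)>0$ such that the following holds once $n$ is large in terms of $\eta,\Delta,M$. For every $z$, every $(z,n)$-regular $F$ and every $j\le n$,*
$$\mathbb P(|F(G)-\mathbb EF(G)|\ge\eta n)\le e^{-cn},\qquad\mathbb P(|U_j(z)-a_j|\ge\eta n)\le e^{-cn}.$$

*Proof.* Choose $p\le1/3$ with $\beta(p)\le\eta/16$, and let $m$ be a median of $F(G)$. In Lemma 7, regularity gives $F(G)\le m+\max_yX(y)$. The same argument applies to $x\mapsto-F(1-x)$ with payoffs $1-G$. Hence
$$\mathbb P(|F(G)-m|\ge\eta n/8)\le4e^{-\lambda\eta n/16}.$$
The range of $F$ has length at most $n$, so $|\mathbb EF(G)-m|\le\eta n/4$ for large $n$. The same bound therefore holds for $\mathbb P(|F(G)-\mathbb EF(G)|\ge\eta n/2)$.

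Apply this to $U_j(z')$ for each $z'\in E(z)$, and use (3) with $M\le\eta n/2$. The second probability is then at most $4b(M)e^{-\lambda\eta n/16}$. We may take $c=\lambda\eta/32$. ∎

## 5 Sub-exponential confluence: proof of Theorem 1

By Lemma 8, it suffices to show that $a_n/n$ converges. Suppose that its lower limit $\underline v$ is smaller than its upper limit $\overline v$, and set
$$w=\frac{\underline v+\overline v}2,\qquad\varepsilon=\frac{\overline v-\underline v}8.$$
We choose the following constants, in order. They depend only on $\varepsilon$ and $\Delta$.

- Take $p\le1/3$ with $\beta(p)\le\varepsilon/2$. Put $\lambda=p/2$ and $c_1=\lambda\varepsilon^2/2$.
- Take an integer $R\ge4\chi/c_1$. Put $\eta=\varepsilon/(4R)$, and let $c_2=c(\eta,\Delta)$ be given by Lemma 8.
- Take an integer $k$ with $k\min(c_1,c_2,\lambda\eta)\ge8\chi$. In particular, $k\ge8/\eta\ge R$.

For an even integer $\ell\ge\max(M,2)$, write
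$$n=k\ell,\qquad L=\ell+M,\qquad K=\ell J(L),\qquad q=e^{-3\chi\ell}.$$
Then $L\le2\ell\le\eta n$ and $b(L)q\le e^{-\ell}$. Moreover, $K=e^{o(\ell)}$ by sub-exponential confluence.

Along even $\ell$, the sequence $a_{k\ell}/(k\ell)$ has lower limit $\underline v$, upper limit $\overline v$, and increments tending to zero. There are therefore arbitrarily large even $\ell$ with
$$|a_n/n-w|\le\varepsilon.\tag{6}$$
We fix such an $\ell$, large enough for the estimates below. How large it must be will never depend on the state $z$ or on the induction index $i$.

We begin by showing that rare events occur at few states of a ball. This is a tail bound for read-$J$ families in the sense of [11].

**Lemma 9.** *For each $y\in Z^{(L)}(z)$, let $\mathcal E_y$ be an event determined by finitely many $\xi_x$ with $x\succeq y$. If $\sum_y\mathbb P(\mathcal E_y)\le u$, then the probability that more than $K$ of these events occur is at most $e\,u^\ell$.*

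*Proof.* We may assume $0<u\le1$. Let $N$ count the events that occur. Each $\xi_x$ is used by at most $J=J(L)$ of them, so Lemma 2 gives
$$\mathbb Eu^{-N/J}\le\prod_y\big(1+\mathbb P(\mathcal E_y)/u\big)^{1/J}\le e.$$
Markov's inequality concludes, since $K/J=\ell$. ∎

### 5.1 Narrow strategies

Consider the $\ell$-stage game from $z^*$. For a strategy $\sigma$ of either player, let $\mathrm{End}(\sigma)$ be the set of endpoints of the paths consistent with $\sigma$. Call $\sigma$ *narrow* if $|\mathrm{End}(\sigma)|\le K$. For $C\subseteq Z^{(\ell)}(z^*)$, define
$$W_C^+=\max_{\sigma\text{ narrow}}\ \min\{G(\pi):\pi\text{ consistent with }\sigma,\ \mathrm{end}(\pi)\in C\},$$
$$W_C^-=\min_{\tau\text{ narrow}}\ \max\{G(\pi):\pi\text{ consistent with }\tau,\ \mathrm{end}(\pi)\in C\}.$$
Here $\sigma$ belongs to Player 1 and $\tau$ to Player 2, with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Each of these functions of $G$ is either an infinite constant or $(z^*,\ell)$-regular.

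The next lemma is the dichotomy between the players. Its proof discards unlikely endpoints by hypercontractivity, in the spirit of Friedgut [9]. Its final count resembles the bound on decision-tree depth by certificate sizes [4].

**Lemma 10.** *There is a constant $\kappa$, independent of $\ell$, such that for large $\ell$ some deterministic set $C$ with $|C|\le K^\kappa$ satisfies*
$$\mathbb P\big(W_C^+\le(w+\varepsilon)\ell\big)\ge\tfrac12\qquad\text{or}\qquad\mathbb P\big(W_C^-\ge(w-\varepsilon)\ell\big)\ge\tfrac12.$$

*Proof.* Let $\Phi$ be the standard normal distribution function. Realize two copies of the payoffs as $G_x=Q(\Phi(g_x))$ and $G'_x=Q(\Phi(g_x'))$, with independent Gaussian pairs of correlation $\rho$. Since $Q$ is continuous almost everywhere, we can fix $\rho<1$ such that $\mathbb E|G_x-G_x'|\le p$. Lemma 5(a) then gives
$$\mathbb P(\|G-G'\|_{z^*,\ell}>\varepsilon\ell)\le e^{-\varepsilon\ell/2}.\tag{7}$$
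Set
$$\gamma=\frac1{1+\rho}-\frac12>0,\qquad\theta=(8K)^{-1/\gamma},\qquad\kappa=5+\frac4\gamma.$$
Suppose that both alternatives fail for every $C$ of size at most $K^\kappa$. In particular, both players have narrow strategies.

We define deterministic sets $\emptyset=C_0\subseteq\dots\subseteq C_{5K}$. Given $C_i$, let $\sigma_i$ attain $W_{C_i}^+(G)$, with ties broken by a fixed order. Obtain $C_{i+1}$ by adding to $C_i$ all states $y$ such that
$$\nu_i(y):=\mathbb P(y\in\mathrm{End}(\sigma_i))\ge\theta.$$
Since $\sum_y\nu_i(y)\le K$, we have $|C_{5K}|\le5K^2/\theta\le K^\kappa$.

Let $\tau$ attain $W_{C_{5K}}^-(G')$, with ties broken likewise, and put $\nu'(y)=\mathbb P(y\in\mathrm{End}(\tau))$. For $i<5K$, let $\pi_i$ be the play of $\sigma_i$ against $\tau$, and let $y_i$ be its endpoint. Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb P(y_i\notin C_{i+1})\le\sum_{y:\,\nu_i(y)<\theta}\big(\nu_i(y)\nu'(y)\big)^{1/2+\gamma}\le\theta^\gamma K=\frac18.\tag{8}$$

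By assumption, $W_{C_i}^+(G)>(w+\varepsilon)\ell$ with probability greater than $1/2$. Likewise, $W_{C_{5K}}^-(G')<(w-\varepsilon)\ell$ with probability greater than $1/2$. The latter variable is either identically $-\infty$ or regular. By Lemma 8, it is therefore smaller than $w\ell$ with probability $1-o(1)$.

Together with (7) and (8), this shows that, for each $i<5K$, the following hold simultaneously with probability at least $1/4$:
$$y_i\in C_{i+1},\qquad W_{C_{5K}}^-(G')<w\ell,\qquad\|G-G'\|_{z^*,\ell}\le\varepsilon\ell,\qquad W_{C_i}^+(G)>(w+\varepsilon)\ell.$$
The first two conditions imply $G'(\pi_i)<w\ell$, so the third gives $G(\pi_i)<(w+\varepsilon)\ell$. The fourth then forces $y_i\notin C_i$.

The expected number of indices $i$ with $y_i\in C_{i+1}\setminus C_i$ is thus at least $5K/4$. However, these indices give distinct elements of $\mathrm{End}(\tau)$, so there are never more than $K$ of them. This is a contradiction. ∎

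Passing to the mirror game replaces $w$ by $1-w$, preserves (6), and exchanges the two alternatives. We may therefore assume that
$$\mathbb P\big(W_C^+\le(w+\varepsilon)\ell\big)\ge\tfrac12.\tag{9}$$
Put $v=w+3\varepsilon$, so that $0\le v<\overline v$. We will reach a contradiction by proving $\overline v\le v$. Define
$$\varphi_i(z)=U_{i\ell}(z)-vi\ell,\qquad\psi_i(z)=\varphi_i(z)-n,\qquad\alpha_i=a_{i\ell}-vi\ell.$$

**Lemma 11.** *For every $z$, there are a deterministic set $C(z)\subseteq Z^{(L)}(z)\setminus\{z\}$ of size at most $b(M)K^\kappa$, and variables $Y(z,y)$ for $y\in C(z)$, with the following properties.*

*(a) $Y(z,y)$ depends only on the $\xi_x$ such that $x\succ z$, $x\not\succ y$, and $x$ is an ancestor of a state of $C(z)$.*

*(b) $\sum_{y\in C(z)}\mathbb Ee^{\lambda Y(z,y)}\le1/2$.*

*(c) For every $i\ge1$, either more than $K$ states $y\in Z^{(L)}(z)$ satisfy $\psi_{i-1}(y)\ge\psi_i(z)-L$, or some $y\in C(z)$ satisfies*
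$$\psi_{i-1}(y)\ge\psi_i(z)+\varepsilon\ell-Y(z,y).$$

*Proof.* If Player 1 has no narrow strategy, take $C(z)=\emptyset$. Otherwise, $W_C^+$ is regular by (9). Remove from $C$ the states that end no $\ell$-path from $z^*$, which does not change $W_C^+$. Let $B$ consist of the states other than $z^*$ on the $\ell$-paths from $z^*$ to $C$. Apply Lemma 7 to $W_C^+$, with $m=(w+\varepsilon)\ell$ and $\Xi=\varepsilon\ell/2$.

Repeat this construction at each $z'\in E(z)$ through a fixed isomorphism, obtaining $C^{z'}$, $\hat G^{z'}$ and $X^{z'}$. Set
$$C(z)=\bigcup_{z'\in E(z)}C^{z'},\qquad Y(z,y)=M-\varepsilon\ell+\max_{z':\,y\in C^{z'}}X^{z'}(y).$$
Property (a) follows from Lemma 7(b). The sum in (b) is at most $2b(M)K^\kappa e^{\lambda(M-\varepsilon\ell/2)}$, which tends to zero.

For (c), choose $z'\in E(z)$ maximizing $U_{i\ell}(z')$. By (2) and (3), Player 1 has a strategy $\sigma$ from $z'$ such that every $\ell$-path $\pi$ consistent with $\sigma$ satisfies
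$$\psi_i(z)\le M+G(\pi)-v\ell+\psi_{i-1}(\mathrm{end}(\pi)).$$
If $\sigma$ is not narrow, the first alternative holds, because $G(\pi)\le\ell$. If $\sigma$ is narrow, then some consistent $\pi$ ends at a state $y\in C^{z'}$ and has $\hat G^{z'}(\pi)\le(w+\varepsilon)\ell$. Thus $G(\pi)\le(v-2\varepsilon)\ell+X^{z'}(y)$, which gives the second alternative. ∎

### 5.2 Induction on the horizon

We will prove the following statement for every $i\ge0$:
$$\mathbb P(\psi_i(z)>0)\le q\quad\text{for all }z\in Z.\tag{$H_i$}$$
First, we show that it propagates an exponential tail.

**Lemma 12.** *If $(H_{i'})$ holds for all $i'<i$, then $\mathbb Ee^{\lambda\psi_i(z)}\le4e^{\lambda L}$ for all $z$.*

*Proof.* We use induction on $i$, the case $i=0$ being clear. Let $\Theta$ be the $(K+1)$-st largest value of $\psi_{i-1}$ on $Z^{(L)}(z)$, counted with multiplicity. Put $\Theta=-\infty$ if this set has at most $K$ elements.

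Fix $u\ge1$. By $(H_{i-1})$, the probabilities of the events $\{e^{\lambda\psi_{i-1}(y)}>u\}$, for $y\in Z^{(L)}(z)$, sum to at most $e^{-\ell}$. By the induction hypothesis, they also sum to at most $4b(L)e^{\lambda L}/u$. For large $\ell$, Lemma 9 gives
$$\mathbb P(e^{\lambda\Theta}>u)\le e^{1-\ell(\ell-2)}\left(\frac{4b(L)e^{\lambda L}}u\right)^2\le u^{-2}.$$
Hence $\mathbb Ee^{\lambda\Theta}\le2$. By Lemma 11(c),
$$e^{\lambda\psi_i(z)}\le e^{\lambda(L+\Theta)}+\sum_{y\in C(z)}e^{\lambda Y(z,y)}e^{\lambda\psi_{i-1}(y)}.$$
The two factors in each summand are independent by Lemma 11(a). The expectation is therefore at most $2e^{\lambda L}+\frac12\cdot4e^{\lambda L}$. ∎

A *chain* is a sequence $y_0,\dots,y_m$ with $0\le m\le k$ and $y_{u+1}\in C(y_u)$ for all $u<m$. Let $S(y)$ be the maximum of $\sum_{u<m}Y(y_u,y_{u+1})$ over the chains starting at $y$. Along a fixed chain, the summands depend on disjoint sets of variables by Lemma 11(a). So Lemma 11(b) gives $\mathbb Ee^{\lambda S(y)}\le\sum_m2^{-m}\le2$. With Lemma 8 and the choice of $k$, we obtain, for all $y$ and $0\le t\le k$,
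$$\mathbb P(S(y)\ge\eta n)\le q/2,\qquad\mathbb P(|\varphi_t(y)-\alpha_t|\ge\eta n)\le q/2.\tag{10}$$

Next, we locate a short interval on which $(\alpha_t)$ falls clearly below all its earlier values.

**Lemma 13.** *There are integers $0\le j<j'\le k$ and a number $s\ge(\varepsilon+3\eta)n$ such that*
$$j'-j\le2k/R,\qquad\alpha_{j'}\le-s-\eta n,\qquad\alpha_t\ge-s+3\eta n\quad\text{for all }t\le j.$$

*Proof.* We have $\alpha_0=0$, and $\alpha_k\le-2\varepsilon n$ by (6). For $0\le r\le R$, let $t_r$ be the first index $t$ with $\alpha_t\le-(\varepsilon+4r\eta)n$. Since $4R\eta=\varepsilon$, we have $1\le t_0\le\dots\le t_R\le k$. Choose $r<R$ with $t_{r+1}-t_r\le k/R$. Then take $j=t_r-1$, $j'=t_{r+1}$ and $s=(\varepsilon+(4r+3)\eta)n$. ∎

**Lemma 14.** *Statement $(H_i)$ holds for every $i\ge0$.*

*Proof.* For $i\le k$, we have $\psi_i\le i\ell-n\le0$. Let $i>k$, and assume $(H_{i'})$ for all $i'<i$. Put $i_0=i-j'$ and
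$$d_t=\psi_{i_0+t}-\varphi_t\qquad(0\le t\le j').$$
Applying (2) to both terms gives, for $t\ge1$,
$$d_t(z)\le\max_{y\in Z^{(\ell)}(z)}d_{t-1}(y).\tag{11}$$
We claim that, for every $z$,
$$\mathbb P(d_j(z)>s)\le e^{-c_1n}.\tag{12}$$

The claim implies $(H_i)$. Indeed, (11), a union bound and Lemma 13 give
$$\mathbb P(d_{j'}(z)>s)\le e^{2\chi n/R}e^{-c_1n}\le e^{-c_1n/2}\le q/2.$$
Combining this with (10), we find that, with probability at least $1-q$,
$$\psi_i(z)=d_{j'}(z)+\varphi_{j'}(z)\le s+\alpha_{j'}+\eta n\le0.$$
It remains to prove (12). Fix $z$.

*Step 1: few states are exceptional.* For $0\le t\le j$, call $y$ *$t$-exceptional* if
$$\varphi_t(y)\le\alpha_t-\eta n\qquad\text{or}\qquad S(y)\ge\eta n.$$
This event depends only on descendants of $y$, and has probability at most $q$ by (10).

Let $\Omega$ be the event that, for all $z'\in Z^{(2n)}(z)$ and all $0\le t\le j$, the set $Z^{(L)}(z')$ contains at most $K$ states that are $t$-exceptional and at most $K$ states where $\psi_{i_0+t}>0$. Since $i_0+j<i$, the induction hypothesis and Lemma 9 give
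$$\mathbb P(\Omega^c)\le2(k+1)b(2n)e^{1-\ell^2}\le e^{-\ell^2/2}.\tag{13}$$

*Step 2: following a large difference.* Suppose that $\Omega$ holds and $d_j(z)>s$. By (11), there are states $z_j=z,z_{j-1},\dots,z_0$ with $z_{t-1}\in Z^{(\ell)}(z_t)$ and $d_t(z_t)>s$ throughout. Let $t$ be the largest index in $[1,j]$ such that $z_t$ is not $t$-exceptional, or $t=0$ if there is none. We show that some chain from $z_t$ ends at a state $y\in Z^{(2n)}(z)$ with
$$\psi_{i_0}(y)>\varepsilon^2n.\tag{14}$$

If $t=0$, take $y=z_0$, for which $\psi_{i_0}(y)=d_0(y)>s$.

Otherwise, $\psi_{i_0+t}(z_t)>s+\alpha_t-\eta n$ and $S(z_t)<\eta n$. Starting from $y_0=z_t$, we build a chain $y_0,\dots,y_t$ by repeated use of the second alternative of Lemma 11(c). After $u$ such steps,
$$\psi_{i_0+t-u}(y_u)\ge\psi_{i_0+t}(z_t)+u\varepsilon\ell-S(z_t)>s+\alpha_t-2\eta n+u\varepsilon\ell.\tag{15}$$
By Lemma 13, the right side is at least $\eta n\ge L$. Also, $y_u$ is within $jL\le2n$ steps of $z$. If $u<t$, the first alternative at $y_u$ would give more than $K$ states of $Z^{(L)}(y_u)$ where $\psi_{i_0+t-u-1}>0$. This is excluded on $\Omega$, so the construction continues until $u=t$.

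Since $s+\alpha_t-2\eta n\ge0$ and $t\ell\ge-\alpha_t$, inequality (15) at $u=t$ gives
$$\psi_{i_0}(y_t)>\varepsilon(s+\alpha_t-2\eta n)-\varepsilon\alpha_t=\varepsilon(s-2\eta n)\ge\varepsilon^2n.$$
This proves (14).

*Step 3: separating an endpoint from its future.* For a state $z'$, let $\mathcal N(z')$ be the set of $y\in Z^{(2n)}(z)$ that are ancestors of some state on a chain from $z'$. This set is deterministic, and
$$|\mathcal N(z')|\le\big(1+b(M)K^\kappa\big)^kJ(2n)=e^{o(\ell)}.\tag{16}$$
By Lemma 11(a), every variable used by $S(z')$ sits at an ancestor of a state on such a chain. Consequently, if $y\in Z^{(2n)}(z)\setminus\mathcal N(z')$, then $S(z')$ uses no $\xi_x$ with $x\succ y$.

For $y\in Z^{(2n)}(z)$, let $\mathcal T_y$ be the event that there are $u\in[0,j]$ and states $z_j=z,\dots,z_u$ such that $y\in\mathcal N(z_u)$ and, for every $m\in(u,j]$,
$$z_{m-1}\in Z^{(\ell)}(z_m),\qquad z_m\text{ is }m\text{-exceptional},\qquad y\notin\mathcal N(z_m).$$
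The state $y$ found in Step 2 satisfies $\mathcal T_y$. Indeed, $y\in\mathcal N(z_t)$, and we may take the largest $u\in[t,j]$ with $y\in\mathcal N(z_u)$.

Now fix $y$ and condition on $(\xi_x)_{x\not\succ y}$. This determines all the variables $S(z_m)$ that occur in the definition of $\mathcal T_y$. The remaining random conditions are upper bounds on values $\varphi_m(z_m)$. So $\mathcal T_y$ is decreasing in $(\xi_x)_{x\succ y}$. The event (14) is increasing in these variables and depends on no others. Lemmas 1 and 12 therefore give
$$\mathbb P\big(\mathcal T_y\cap\{\psi_{i_0}(y)>\varepsilon^2n\}\big)\le\mathbb P(\mathcal T_y)\cdot4e^{\lambda L-2c_1n}.\tag{17}$$

*Step 4: counting endpoints.* On $\Omega$, each state $z_m$ with $u<m<j$ in the definition of $\mathcal T_y$ has at most $K$ possible values, given $z_{m+1}$. The last state $z_u$ has at most $b(\ell)$ possible values. By (13) and (16), for large $\ell$,
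$$\sum_y\mathbb P(\mathcal T_y)\le(k+1)K^kb(\ell)\max_{z'}|\mathcal N(z')|+b(2n)\mathbb P(\Omega^c)\le e^{2\chi\ell}.$$
Summing (17) over $y$, and using $\lambda L\le\ell$ and $c_1n\ge8\chi\ell$, we obtain
$$\mathbb P(d_j(z)>s)\le e^{-\ell^2/2}+4e^{2\chi\ell+\lambda L-2c_1n}\le e^{-c_1n}.$$
This is (12). ∎

*Proof of Theorem 1.* Lemma 14 gives $\mathbb P(U_{i\ell}(z^*)\le vi\ell+n)\ge1/2$ for all $i$. Letting $i\to\infty$ with $\ell$ fixed, Lemma 8 yields $\limsup_ia_{i\ell}/(i\ell)\le v$. Since $(a_N)$ has bounded increments, $\overline v\le v$, which is a contradiction.

Thus $a_N/N$ converges to some $v_\infty\in[0,1]$. The deviation bound follows from Lemma 8 with $\eta=t/2$, and almost sure convergence follows from the Borel–Cantelli lemma. ∎

## 6 Sub-exponential growth: proof of Theorem 2

Here we can afford to sum exponential moments over all endpoints of a block, as Alexander [1] does in first-passage percolation. The correction supplies the independence that this requires.

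The case $n=1$ is trivial for large $K_0$. Let $n\ge2$, let $n'$ be the largest even integer not exceeding $n$, and let $m$ be a median of $U_{n'}(z^*)$. For $p\in(0,1/2]$ and $\lambda=p/2$, call $(p,\Xi)$ *admissible* if, possibly with extra randomness, there are $\hat G$ and $X$ such that:

- the $n'$-stage game from $z^*$ with payoffs $\hat G$ has total value at most $m$;
- properties (a) and (c) of Lemma 7 hold for the $n'$-paths from $z^*$;
- each $X(y)$ is independent of $(G_x)_{x\succ y}$.

We require the same for the mirror game, with median $n'-m$.

**Lemma 15.** *There is $K_1$, depending only on $M$ and $\Delta$, such that every admissible pair satisfies, for all $z$ and both signs,*
$$\mathbb Ee^{\pm\lambda(U_n(z)-nv_\infty)}\le e^{2\lambda\Xi}\,b(n)^{K_1}.$$

*Proof.* Let Player 2 play the first $n'$ stages optimally for $\hat G$, and then optimally for $G$. For all $N\ge0$, this gives
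$$U_{n'+N}(z^*)\le m+\max_{y\in Z^{(n')}(z^*)}\big(X(y)+U_N(y)\big).$$
Set $A=2b(M)e^{\lambda(M+\Xi)}$ and $\Lambda_N=\sup_z\mathbb Ee^{\lambda U_N(z)}$. The case $N=0$, together with (3), gives
$$\mathbb Ee^{\lambda(U_{n'}(z)-m)}\le A.\tag{18}$$
For general $N$, we sum over $y$ and use independence and (3), obtaining $\Lambda_{n'+N}\le Ab(n)e^{\lambda m}\Lambda_N$. By Jensen's inequality, $e^{\lambda a_{in'}}\le\Lambda_{in'}$. Iterating and letting $i\to\infty$ yields
$$e^{\lambda(n'v_\infty-m)}\le Ab(n).\tag{19}$$
The mirror game gives (18) and (19) with the signs of the exponents reversed. Hence
$$\mathbb Ee^{\pm\lambda(U_{n'}(z)-n'v_\infty)}\le A^2b(n).$$
Replacing $n'$ by $n$ costs a factor of at most $e^\lambda$. As $\lambda\le1/4$ and $b(n)\ge2$, the constants can be absorbed in $b(n)^{K_1}$. ∎

*Proof of Theorem 2.* For (i), take $p=1/b(r)$ and $\Xi=8n\log b(r)/r$. This pair is admissible by Lemma 5(b), Jensen's inequality and Lemma 7. Lemma 15 and Markov's inequality give
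$$\mathbb P\big(|U_n(z)-nv_\infty|\ge tn+2\Xi+\lambda^{-1}K_1\log b(n)\big)\le2e^{-\lambda tn},$$
which is (i).

For (ii), let $B=Z^{(n')}(z^*)\setminus\{z^*\}$. Define the *level* of $x\in B$ as the largest $i$ for which there are $x_1\prec\dots\prec x_i=x$ in $B$. Such states lie on one directed path from $z^*$, so there are at most $h(n)$ levels. Levels increase strictly along $\prec$, so a path meets each level at most once.

Mark the levels independently with probability $p$. Let $\zeta_i$ be $0$ if level $i$ is marked, and the vector of the variables $\xi_x$ in that level otherwise. Repeat the proof of Lemma 7, applying Lemma 6 to these vectors in increasing order. Then $X(y)$ uses no level above that of $y$, so it is independent of $(G_x)_{x\succ y}$. Moreover, $\max_yX(y)\le N+|I|$, where the number $N$ of marked levels satisfies $\mathbb Ee^{pN}\le e^{2p^2h(n)}$.

Thus $(p,2ph(n))$ is admissible for every $p\le1/2$. By Lemma 15 and Jensen's inequality,
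$$|\mathbb EU_n(z)-nv_\infty|\le8\lambda h(n)+\lambda^{-1}K_1\log b(n).$$
Take $\lambda=\frac14\sqrt{\log b(n)/(\chi h(n))}$, which is at most $1/4$. The right side becomes $O(\sqrt{h(n)\log b(n)})$, and Lemma 4 gives (ii).

For (iii), let $H\ge1$ be a Lipschitz constant of $Q$. In (5), we have $D_y\le Hp$, so $(p,Hpn)$ is admissible. For $u\in(0,1]$, Lemma 15 with $\lambda=u/(8H)$ gives
$$\mathbb P(|V_n(z)-v_\infty|\ge u)\le2b(n)^{K_1}e^{-u^2n/(16H)}.$$
For $u>1$, the probability is zero. Taking $u=t+\sqrt{16HK_1\log b(n)/n}$ proves (iii). ∎

## 7 The examples: proof of Proposition 1

*Proof.* **Example 1.** This is a Cayley graph for the group law
$$(x,y,u)(x',y',u')=(x+x',\,y+y',\,u+u'+xy'),$$
so all states are equivalent. It is acyclic because $(x+y,u)$ increases lexicographically along edges. After $n$ moves from the origin, $0\le x,y\le n$ and $0\le u\le n^2$. Hence $J(n)\le b(n)=O(n^4)$.

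By reordering $m$ moves of each of the first two kinds, one reaches every state $(m,m,u)$ with $0\le u\le m^2$ in $2m$ stages. These states lie on a single directed path from the origin. Every adapted family therefore has $h(2m)\ge m^2$, which is incompatible with (1).

**Example 2.** Two words represent the same state exactly when they have the same projection onto each letter and onto each pair of non-commuting letters [6]. It follows that $zu=zu'$ implies $u=u'$. Thus $u\mapsto zu$ is an isomorphism onto the descendants of $z$, and all states are equivalent.

If $y\preceq x$, each projection of $y$ is a prefix of the corresponding projection of $x$. Given $x$, the state $y$ is therefore determined by its letter counts, so $J(n)\le(n+1)^d$. Two non-commuting letters generate $2^n$ different states in $n$ moves.

**Example 3.** All main states are equivalent. Every state has a main out-neighbor, so Player 2 can reach a main state at stage 2. From an offer, Player 1 does the same by moving to the refusal. From a refusal, the token is at a main state or an offer after two stages. The graph is therefore weakly transitive with $M=4$.

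An ancestor of $x$ in $Z^{(n)}(z)$ has at most $n+1$ possible words, $n+1$ possible second coordinates and four possible types. So $J(n)\le4(n+1)^2$, whereas $b(2n)\ge2^n$.

Finally, start from a main state. A player who never makes an offer and refuses all offers keeps the word unchanged. This confines the first $n$ stages to a deterministic set of at most $4(n+1)$ states. If all payoffs in that set equal $1$, then $V_n=1$. If they all equal $0$, then $V_n=0$. ∎
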